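# Monte Carlo Estimation for Imprecise Probabilities: A Short Proof of the Bias Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Decadt, de Cooman and De Bock that the Monte Carlo estimator of a lower expectation, measurable or not, has a non-positive bias that is non-decreasing in the sample size. The proof averages one measurable lower bound over the cyclic shifts of the sample. It needs no measurable covers and no auxiliary lemmas. We recover the accompanying consistency results from measurable lower bounds as well, and give two examples that mark the limits of the theorem.

## 1. Introduction

Monte Carlo methods replace an expectation by a sample mean. In imprecise probabilities, the quantity of interest is an infimum of expectations, and it is natural to replace it by an infimum of sample means,

$$
g_n:=\inf_{t\in T}\frac1n\sum_{k=1}^n f_t(X_k). \tag{1}
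$$

Troffaes [10] studied such estimators under assumptions that make them measurable. Decadt, de Cooman and De Bock [1] allowed an arbitrary index set $T$, so that $g_n$ need not be a random variable. Their bias theorem [1, Theorem 2] says that the inner expectation of $g_n$ is non-decreasing in $n$, and that its outer expectation never exceeds the quantity being estimated. This theorem is our main subject.

In the measurable case, the result is due to Mak, Morton and Wood [3] and Norkin, Pflug and Ruszczyński [6]. It rests on the fact that a sample mean is the average of its leave-one-out means. Monotonicity results of this kind, based on permutation symmetry, go back at least to Marshall and Proschan [5]; Manole and Ramdas [4, Theorem 4] give a general reverse submartingale version. The treatments of the non-measurable case that we know of all pass through minimal measurable covers. This holds for [1], and for the related results on empirical processes by Strobl [9] and van der Vaart and Wellner [11, Lemma 2.4.5].

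We use the same classical symmetry, but apply it to a different object. We average the cyclic shifts of a single measurable map *below* the estimator. The argument then involves only ordinary expectations, and the theorem in full generality takes a few lines.

Section 2 fixes the setting. In Section 3 we state the bias theorem, compare its proof with the earlier one, and discuss consistency. Section 4 contains the two examples. The proofs are collected in the Appendix; the proof of the bias theorem is Section A.1, and depends only on the definitions in Section 2.

## 2. Monte Carlo Estimation

### 2.1. Notation and Setting

Let $\{P_t\colon t\in T\}$ be a non-empty set of Borel probability measures on $\mathbb R$, and let $f\colon\mathbb R\to\mathbb R$ be a Borel measurable map with $\sup_{t\in T}\mathrm E^{P_t}(|f|)<+\infty$. We want to estimate its lower expectation, the real number

$$
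\theta:=\inf_{t\in T}\mathrm E^{P_t}(f).
$$

As in [1], we are given one Borel probability measure $P$, and Borel measurable, $P$-integrable maps $f_t\colon\mathbb R\to\mathbb R$ with $\mathrm E^P(f_t)=\mathrm E^{P_t}(f)$ for all $t\in T$. Inverse transform sampling and importance sampling both supply such maps.

The samples $X_1,X_2,\dots$ are the coordinate maps on $\mathbb R^\infty$, which carries the product $\sigma$-field and the product measure $P^\infty$. We write $\mathrm E$ for the corresponding expectation, and $\hat{\mathrm E}_n(\phi):=\frac1n\sum_{k=1}^n\phi(X_k)$ for the sample mean of a map $\phi$. The estimator (1) is then $g_n=\inf_{t\in T}\hat{\mathrm E}_n(f_t)$, with values in $[-\infty,+\infty)$.

### 2.2. Inner and Outer Expectations

The inner and outer expectations of an arbitrary extended real map $g$ on $\mathbb R^\infty$ are

$$
\underline{\mathrm E}(g):=\sup\{\mathrm E(h)\colon h\leqslant g\}
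\quad\text{and}\quad
\overline{\mathrm E}(g):=\inf\{\mathrm E(u)\colon u\geqslant g\}. \tag{2}
$$

Here $h$ and $u$ range over the measurable extended real maps whose expectation exists, possibly as $\pm\infty$. Inequalities between maps are meant to hold everywhere, unless we say otherwise. Since $h\leqslant g\leqslant u$ implies $\mathrm E(h)\leqslant\mathrm E(u)$, we always have $\underline{\mathrm E}(g)\leqslant\overline{\mathrm E}(g)$.

## 3. Estimator Properties

### 3.1. Bias

For $m=n-1$, the following result is Theorem 2 in [1]. It is stated there under the assumption that $\underline{\mathrm E}(g_1)>-\infty$, which we do not need.

**Theorem 1 (Bias).** *For all positive integers $m\leqslant n$,*

$$
\underline{\mathrm E}(g_m)\leqslant\underline{\mathrm E}(g_n)\leqslant\overline{\mathrm E}(g_n)\leqslant\theta .
$$

The substance lies in the first inequality. The proof in [1] bounds $g_n$ below by the average of the $n$ leave-one-out estimators. Because these need not be measurable, it calls on four further ingredients:

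- the existence and basic properties of minimal measurable covers [11, Lemmas 1.2.1 and 1.2.2];
- a super-additivity lemma for inner expectations, with its case distinctions for infinite values;
- an induction showing that $\underline{\mathrm E}(g_n)>-\infty$ for all $n$;
- the equality of the inner expectations of the $n$ leave-one-out estimators.

Our proof uses none of these. By (2), it suffices to turn each integrable lower bound for $g_m$ into a lower bound for $g_n$ with the same expectation, and cyclic averaging does exactly that. When $g_{n-1}$ is itself measurable and integrable, it can serve as the lower bound, and we get back the argument of [3]. The general theorem is thus no harder than its classical special case.

### 3.2. Consistency

Measurable lower bounds also give the consistency results of [1] quickly. We call $g_n$ *strongly consistent* if there are measurable maps $r_n\geqslant|g_n-\theta|$ with $r_n\to0$ almost surely. We call $\{f_t\colon t\in T\}$ a *Glivenko–Cantelli class* if there are measurable maps

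$$
\Delta_n\geqslant\sup_{t\in T}\bigl|\hat{\mathrm E}_n(f_t)-\mathrm E^P(f_t)\bigr|
$$

with $\Delta_n\to0$ almost surely. Both $r_n$ and $\Delta_n$ may take the value $+\infty$. These definitions agree with those in [1], because a minimal measurable cover is, by definition, a measurable upper bound that lies almost surely below every other one.

**Theorem 2 (Consistency).** *The estimator $g_n$ is strongly consistent under each of the following conditions, where $F\colon\mathbb R\to[0,+\infty)$ denotes some Borel measurable, $P$-integrable map:*

(i) *$\{f_t\colon t\in T\}$ is a Glivenko–Cantelli class;*

(ii) *$(T,d)$ is a totally bounded metric space, and $|f_s-f_t|\leqslant d(s,t)F$ for all $s,t\in T$;*

(iii) *$(T,d)$ is a compact metric space, $t\mapsto f_t(x)$ is continuous for every $x$, and $f_t\geqslant-F$ for all $t\in T$.*

The ideas behind this theorem are not new. Case (i) is [1, Theorem 5], which extends [10, Theorem 6]. For the other two cases we use the lower half of the bracketing argument [7, Section II.2], and for (iii) the compactness argument of Wald [12]; see also [2] and [8, Chapter 5].

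Theorem 2 includes the practical criteria of [1]. Their Theorem 12 is case (ii) for a bounded subset of a finite-dimensional normed space. Their Theorem 13 assumes an integrable bound on the gradient in $t$, on an open set that includes the convex hull of such a $T$. By the mean value theorem and the equivalence of norms, a constant multiple of that bound serves as $F$ in (ii). Their Proposition 8 (finite $T$) and Theorem 14 (compact $T$ and smooth maps) are instances of (iii), with $F=\sup_{t\in T}|f_t|$.

### 3.3. Consistency for Importance Sampling

Suppose that $P$ and $P_t$ have densities $p$ and $p_t$, and that $p_t=0$ wherever $p=0$. Importance sampling uses $f_t=wp_t$, where $w:=f/p$ on $\{p>0\}$ and $w:=0$ elsewhere.

Continuity in $t$ passes from $p_t$ to $f_t$. If a map $G\geqslant0$ is a Lipschitz bound, a gradient bound or an upper bound for the $p_t$, then $|w|G$ is the corresponding bound for the $f_t$ (in the last case, for the $|f_t|$). Moreover,

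$$
\mathrm E^P(|w|G)\leqslant\int_{\mathbb R}|f(x)|G(x)\,\mathrm dx .
$$

The assumptions of Theorems 15, 16 and 17 in [1] make this integral finite, so those results follow from cases (ii), (ii) and (iii), respectively.

## 4. Examples

### 4.1. No Monotonicity for the Outer Expectation

Our proof transports lower bounds for the estimator, but not upper bounds. This asymmetry cannot be avoided.

Let $P$ be uniform on $[0,1]$. Partition $[0,1]$ into sets $A$ and $B$ that both have outer measure one, for instance by means of a Bernstein set. Let $T$ consist of the finite subsets of $A$ and the finite subsets of $B$. Take $f=1$, $P_t=P$ and $f_t=\mathbb I_{[0,1]\setminus t}$, where $\mathbb I$ denotes an indicator. We check in Section A.3 that

$$
\overline{\mathrm E}(g_n)=\frac{\lfloor n/2\rfloor}{n}. \tag{3}
$$

In particular, $\overline{\mathrm E}(g_2)=\frac12>\frac13=\overline{\mathrm E}(g_3)$.

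### 4.2. No Monotonicity for a Markov Chain

The proof of Theorem 1 applies unchanged to exchangeable samples with marginal distribution $P$. Stationarity, however, is not enough.

Let $P$ be uniform on $T=\{0,1\}$, let $P_t$ be the point mass at $t$, and take $f=1$ and $f_t=2\,\mathbb I_{\{t\}}$. Draw $X_1$ from $P$ and let $X_{k+1}=1-X_k$. For this stationary Markov chain, $g_n=2\lfloor n/2\rfloor/n$ almost surely, so the bias is $0$ for $n=2$ and $-\frac13$ for $n=3$.

## 5. Conclusion

We have derived the bias theorem of [1] directly from the definition of the inner expectation, by one averaging step. Measurable covers turn out to be unnecessary for both the bias and the consistency results. Our second example shows that an extension to Markov chain Monte Carlo, as proposed in [1], will need further assumptions on the chain if the bias is to remain monotone. It would be useful to know which assumptions suffice.

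## Appendix A. Proofs

### A.1. Proof of Theorem 1

The cyclic shift $\sigma(x_1,x_2,\dots):=(x_2,\dots,x_n,x_1,x_{n+1},\dots)$ preserves $P^\infty$. For each $k\leqslant n$, the maps $X_k\circ\sigma^j$, $j=1,\dots,n$, are $X_1,\dots,X_n$ in some order.

Consider any measurable $h\leqslant g_m$ with $\mathrm E(h)>-\infty$. For every $t\in T$ we have $h\leqslant\hat{\mathrm E}_m(f_t)$, so $h$ is integrable and nowhere $+\infty$, and

$$
\bar h:=\frac1n\sum_{j=1}^n h\circ\sigma^j
\;\leqslant\;\frac1m\sum_{k=1}^m\frac1n\sum_{j=1}^n f_t(X_k\circ\sigma^j)
\;=\;\hat{\mathrm E}_n(f_t).
$$

Hence $\bar h\leqslant g_n$, and therefore $\mathrm E(h)=\mathrm E(\bar h)\leqslant\underline{\mathrm E}(g_n)$. Taking the supremum over $h$, with $\sup\emptyset=-\infty$, gives $\underline{\mathrm E}(g_m)\leqslant\underline{\mathrm E}(g_n)$.

Finally, $g_n\leqslant\hat{\mathrm E}_n(f_t)$, so (2) gives $\underline{\mathrm E}(g_n)\leqslant\overline{\mathrm E}(g_n)\leqslant\mathrm E^P(f_t)$ for every $t\in T$. Taking the infimum over $t$ completes the proof. ∎

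### A.2. Proof of Theorem 2

We first show that the following condition implies strong consistency:

$$
\text{for every }\epsilon>0\text{ there are measurable }h_n\leqslant g_n\text{ with }\liminf_{n\to\infty}h_n\geqslant\theta-\epsilon\text{ a.s.} \tag{4}
$$

For each positive integer $j$, take such maps $h_{n,j}$ for $\epsilon=1/j$, and some $t_j\in T$ with $\mathrm E^P(f_{t_j})\leqslant\theta+1/j$. Since $h_{n,j}\leqslant g_n\leqslant\hat{\mathrm E}_n(f_{t_j})$, the measurable map

$$
r_n:=\inf_{j\geqslant1}\max\bigl\{\theta-h_{n,j},\ \hat{\mathrm E}_n(f_{t_j})-\theta\bigr\}
$$

dominates $|g_n-\theta|$. By (4) and the strong law of large numbers, almost surely $\limsup_n r_n\leqslant1/j$ for all $j$. So $r_n\to0$ almost surely, and it remains to verify (4).

In case (i), we have $\hat{\mathrm E}_n(f_t)\geqslant\mathrm E^P(f_t)-\Delta_n\geqslant\theta-\Delta_n$ for all $t$, so we can take $h_n:=\theta-\Delta_n$.

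In the other two cases, we find finitely many Borel measurable, $P$-integrable real maps $\ell_i$ with $\mathrm E^P(\ell_i)\geqslant\theta-\epsilon$, such that every $f_t$ dominates one of them. Then $h_n:=\min_i\hat{\mathrm E}_n(\ell_i)$ satisfies (4), by the strong law.

In case (ii), choose $\delta>0$ with $\delta\,\mathrm E^P(F)\leqslant\epsilon$. Cover $T$ by finitely many balls of radius $\delta$ with centres $s_i\in T$, and let $\ell_i:=f_{s_i}-\delta F$.

In case (iii), let $\ell_{t,k}:=\inf\{f_s\colon d(s,t)<1/k\}$. By continuity, this infimum can be restricted to a countable dense subset of $T$, so $\ell_{t,k}$ is Borel measurable. Moreover, $-F\leqslant\ell_{t,k}\uparrow f_t$ as $k\to\infty$. By monotone convergence, there is some $k(t)$ with $\mathrm E^P(\ell_{t,k(t)})\geqslant\theta-\epsilon$. Finitely many of the open balls with centre $t$ and radius $1/k(t)$ cover $T$, and the corresponding maps $\ell_{t,k(t)}$ are the required $\ell_i$. ∎

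### A.3. The Outer Expectation in the First Example

Let $k:=\lfloor n/2\rfloor$, and let $D$ be the event, of probability one, that $X_1,\dots,X_n$ are distinct points of $[0,1]$. If $K$ of these points lie in $A$, then $g_n=\min\{K,n-K\}/n\leqslant k/n$ on $D$. Since $g_n\leqslant1$ everywhere, it follows that $\overline{\mathrm E}(g_n)\leqslant k/n$.

For the converse, suppose that $A_1,\dots,A_n$ have outer measure one. We claim that every measurable set $C\supseteq A_1\times\dots\times A_n\times\mathbb R^\infty$ has probability one. This is trivial for $n=0$. For $n\geqslant1$, the points $x_1$ at which the section of $C$ has probability one form a Borel set. By induction this set includes $A_1$, so it has measure one, and Fubini's theorem proves the claim.

Now consider any measurable $u\geqslant g_n$. The set $\{u\geqslant k/n\}\cup D^{\mathrm c}$ includes $A^k\times B^{n-k}\times\mathbb R^\infty$, so it has probability one. Hence $\mathrm E(u)\geqslant k/n$, which proves (3). ∎
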